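# Admissible Windows for Fixed-Point State Estimation of Triangular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsinias and Kitsos estimate the state of a nonlinear system by iterating a map built from the observability Gramian of its linear part, on time windows that shrink to a point. We determine, up to absolute constants, how long a fixed window may be. The systems are chains of $n$ integrators with a lower triangular perturbation. The perturbation has global Euclidean Lipschitz constant $L\ge1$ and involves the state only in the last $m$ equations. The largest window on which the iteration converges for all such systems has length of order $\sqrt{n/m}/L$. In particular, every window shorter than $2/L$ is admissible in every dimension. For $m=1$ the order $\sqrt n$ persists when only $n$ arbitrary output samples are used. This also gives the exact order in $n$ of de la Vallée Poussin's disconjugacy interval under the coefficient bounds $|p_j|\le\Lambda^j$.

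*Index Terms:* nonlinear systems, state estimation, observability Gramian, disconjugacy, hybrid observers.

## I. Introduction

The state estimation problem for triangular systems is usually solved by high-gain observers and their refinements (see for instance [2]–[6]). Their tuning rests on Lyapunov equations or matrix inequalities whose solutions depend on the dimension of the system. Other methods use the output on a bounded window. These include dead-beat observers [7] and fixed-point schemes, which go back at least to [8]. More recently, Picard iteration has been combined with a gradient search for the initial state in [9], and an iterated moving-horizon scheme has been shown to be a local contraction in [10].

This note concerns the scheme of Tsinias and Kitsos [1]. One freezes the nonlinearity along a guessed trajectory, fits the initial state to the output by least squares, and repeats. In [1] convergence is obtained by letting the window shrink. This is costly when the output is noisy, since on a window of length $h$ the noise is amplified like $h^{1-n}$. We therefore ask how long a fixed window may be, and how the answer depends on $n$.

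We study systems of the form

$$\dot x_i=x_{i+1}+f_i(t,y,x_1,\dots,x_i,u),\qquad i=1,\dots,n,\quad x_{n+1}:=0,\tag{1.1a}$$

$$y=x_1,\tag{1.1b}$$

where $n\ge2$ and the input $u$ is measurable and locally bounded. The Gramian of the linear part is a rescaled Hilbert matrix, so one might expect the admissible window to shrink rapidly with $n$. It does not shrink at all. If the state enters only the last $m$ of the $f_i$, the admissible length is of exact order $\sqrt{n/m}/L$.

The triangular class treated in [1], taken with unit coefficients, has $m=1$, so its window *grows* with the dimension. For $m\ge2$ the contraction hypothesis of [1] can fail on every window (Remark 2.1). We know of no earlier dimension-free convergence condition for this iteration, and of no earlier matching divergence result.

Section II contains the main result (Proposition 2.1) and a noise estimate. Section III treats sampled outputs and disconjugacy. Section IV deals with a class of variable coefficients and with a hybrid observer.

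*Notations:* $|x|$ is the Euclidean norm and $A'$ is the transpose of a matrix $A$. The window is $J=[t_0,T]$, with $h:=T-t_0$ and $r:=h/2$. We write $\|z\|_J:=\sup_J|z|$ and $\|v\|_{\rm rms}^2:=h^{-1}\int_Jv^2$. The orthogonal projection of $L_2(J)$ onto the polynomials of degree less than $n$ is denoted by $\Pi$. The Legendre polynomial of degree $d$ is $P_d$; the identities used for it are standard [13].

## II. Hypotheses and Main Result

Write (1.1) as $\dot x=Ax+f(t,y,x,u)$, $y=Cx$. We take $f$ to be locally bounded, measurable in $t$ and continuous in its other arguments. We make two assumptions.

**H1.** Each $f_i$ depends on $x$ only through $x_1,\dots,x_i$, and there is a constant $L\ge1$ such that, for all values of the arguments,

$$|f(t,y,x,u)-f(t,y,z,u)|\le L|x-z|.$$

**H2.** For some $m\in\{1,\dots,n\}$, the functions $f_1,\dots,f_{n-m}$ do not depend on $x$. They may depend on $t$, $y$ and $u$.

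For $m=n$, H2 is void. We set $\bar m:=\min\{m+1,n\}$.

Let $x$ be a solution of (1.1) on $J$ with output $y$. Put $\Phi(t):=\exp(A(t-t_0))$ and $\Psi:=\int_J\Phi'C'C\Phi$. The map of [1, (2.16)] sends $z\in C^0(J;\mathbb R^n)$ to

$$\begin{aligned}\mathcal F(z)&:=\chi+\Phi\,\Psi^{-1}\int_J\Phi'C'(y-C\chi),\\ \chi(t)&:=\int_{t_0}^t\exp(A(t-s))f(s,y(s),z(s),u(s))\,ds.\end{aligned}\tag{2.1}$$

The entries of $C\Phi$ span the polynomials of degree less than $n$. Hence $\zeta=\mathcal F(z)$ is the unique solution of

$$\dot\zeta=A\zeta+f(t,y,z,u),\qquad \Pi(\zeta_1-y)=0.\tag{2.2}$$

In particular $\mathcal F(x)=x$. We consider the iteration $z^{\nu+1}:=\mathcal F(z^\nu)$, which uses no derivative of $u$ or $y$.

**Definition 2.1.** A length $h$ is *admissible* for $(n,m,L)$ if $\|z^\nu-x\|_J\to0$ for every system satisfying H1 and H2, every window of length $h$, every input and solution on that window, and every continuous $z^0$. We denote by $h^*(n,m,L)$ the supremum of the admissible lengths.

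**Proposition 2.1.** *For all $n\ge2$, $1\le m\le n$ and $L\ge1$,*

$$2\sqrt{n/\bar m}\ \le\ L\,h^*(n,m,L)\ \le\ 80\sqrt{n/m}.$$

*Moreover, $2\le L\,h^*(n,n,L)\le17$.*

This follows from Propositions 2.2 and 2.3 below. The first of these also covers noise. When $f$ has no argument $y$, we allow $y$ in (2.1) to be replaced by $y+v$ with $v\in L_2(J)$. Otherwise $v=0$ is understood.

Define the weights

$$\rho_1:=1,\qquad \rho_{i+1}(t):=\frac{(t-t_0)(T-t)}{n^2-i(i-1)}\,\rho_i(t),\quad 1\le i<n,\tag{2.3}$$

and set

$$\|e\|_*^2:=\max_{1\le i\le n}\frac1h\int_J\rho_ie_i^2,\qquad \gamma:=\frac{\sqrt{2n-1}\,(2n-3)!!}{r^{n-1}}.$$

**Proposition 2.2.** *Assume H1, H2 and $\ell:=\frac12Lh\sqrt{\bar m/n}<1$. Then $\mathcal F$ is a contraction with constant $\ell$ in the norm $\|\cdot\|_*$. For every continuous $z^0$ and every $\nu\ge1$,*

$$\|z^\nu-x\|_J\le\Gamma\left(\ell^\nu\|z^0-x\|_J+\frac{\|v\|_{\rm rms}}{\sqrt{1-\ell^2}}\right),\qquad \Gamma:=6n\gamma\exp\big(6\sqrt{n/\bar m}\big).\tag{2.4}$$

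**Proposition 2.3.** *Assume that $Lh>80\sqrt{n/m}$, or that $m\ge2$ and $Lh\ge17n/m$. Then there are real measurable functions $\delta_i$, with $|\delta_i|\le L$ and with $\delta_i=0$ for $i\le n-m$, such that the iterates for the system*

$$\dot x_i=x_{i+1}+\delta_i(t)x_i$$

*and its zero solution are unbounded for some continuous $z^0$.*

**Remark 2.1.** (i) Hypothesis A2 of [1] requires the fitted initial state to depend on $z$ with arbitrarily small Lipschitz constant on short windows. Suppose that $f_{n-1}=x_{n-1}$ and that the other $f_i$ vanish. Adding $1$ to $z_{n-1}$ then changes the fitted value of $x_n(t_0)$ by $-1$ on every window. So A2 fails, whereas Proposition 2.2 applies.

(ii) The factor $\gamma$ in (2.4) is unavoidable. For $f=0$, the two outputs $\pm\delta\sqrt{2n-1}\,P_{n-1}$, transplanted to $J$, are both reduced to zero by noise of rms value $\delta$. Their states have $x_n=\pm\gamma\delta$. Thus every estimator using data on $J$ has worst-case error at least $\gamma\delta$. For $m=n$ and $\ell\le1/2$, the noise gain in (2.4) is within a factor $O(n)$ of this bound for the unperturbed chain.

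(iii) Suppose that $f$ is only locally Lipschitz and that $x$ is known to stay in a box. Composing $f$ with the componentwise saturation onto that box preserves the triangular structure and H2. One may then use the Lipschitz constant on the box.

The main step is the following inequality, which replaces any estimate of $\Psi^{-1}$. Its proof uses the ladder relations between derivatives of Legendre polynomials, familiar from the factorization method [12]. Jacobi expansions are used for numerical differentiation in [11], and the use of decreasing weights to exploit triangularity comes from high-gain design [2].

**Lemma 2.1.** *Let $e$ be absolutely continuous on $J$ and satisfy $\dot e=Ae+g$ with $g\in L_2$. Then*

$$\|e\|_*^2\le\|\Pi e_1\|_{\rm rms}^2+\mathcal N(g)^2,\qquad \mathcal N(g)^2:=\frac{r^2}{n}\sum_{i=1}^n\frac1h\int_J\rho_ig_i^2.\tag{2.5}$$

*Proof of Lemma 2.1:* Put $t=t_0+r(1+s)$ with $s\in[-1,1]$. For $0\le k<n$ define

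$$w_k(s):=r^ke_{k+1}(t),\qquad q_k(s):=r^{k+1}g_{k+1}(t),\tag{2.6}$$

and let $w_n:=0$. Then $w_k'=w_{k+1}+q_k$.

Let $\langle\cdot,\cdot\rangle_{(k)}$ be the inner product on $[-1,1]$ with weight $\frac12(1-s^2)^k$. The polynomials $P_d^{(k)}$, $d\ge k$, form a complete orthogonal system for it, and

$$\big((1-s^2)^{k+1}P_d^{(k+1)}\big)'=-\lambda_{d,k}^2(1-s^2)^kP_d^{(k)},\qquad \lambda_{d,k}:=\sqrt{d(d+1)-k(k+1)}.$$

Let $p_{d,k}:=P_d^{(k)}/\|P_d^{(k)}\|_{(k)}$. Integration by parts gives $\|P_d^{(k+1)}\|_{(k+1)}=\lambda_{d,k}\|P_d^{(k)}\|_{(k)}$. It also gives, for absolutely continuous $w$ and $d>k$,

$$\langle w',p_{d,k+1}\rangle_{(k+1)}=\lambda_{d,k}\langle w,p_{d,k}\rangle_{(k)}.\tag{2.7}$$

Set $\theta_k:=\sqrt{n^2-k(k+1)}$, $\omega_0:=1$ and $\omega_{k+1}:=\omega_k/\theta_k$. By (2.3),

$$\rho_{k+1}=\omega_k^2\,r^{2k}(1-s^2)^k.\tag{2.8}$$

Define

$$c_{d,k}:=\omega_k\langle w_k,p_{d,k}\rangle_{(k)},\qquad b_{d,k}:=\omega_k\langle q_k,p_{d,k+1}\rangle_{(k+1)}.$$

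By (2.7), for $k<\min\{d,n\}$,

$$b_{d,k}=\lambda_{d,k}c_{d,k}-\theta_kc_{d,k+1}.$$

The difference $\Delta_d:=\lambda_{d,k}^2-\theta_k^2=d(d+1)-n^2$ does not depend on $k$. The identity

$$(\lambda a-\theta b)^2-(\theta a-\lambda b)^2=(\lambda^2-\theta^2)(a^2-b^2)$$

therefore yields an inequality that telescopes in $k$:

$$b_{d,k}^2\ge\Delta_d\,(c_{d,k}^2-c_{d,k+1}^2).$$

If $d\ge n$, then $\Delta_d\ge n$ and $c_{d,n}=0$, so

$$c_{d,k}^2\le\frac1n\sum_{l=k}^{n-1}b_{d,l}^2.$$

If $k\le d<n$, then $\Delta_d\le-n$, so

$$c_{d,k}^2\le c_{d,0}^2+\frac1n\sum_{l=0}^{k-1}b_{d,l}^2.$$

Summing over $d\ge k$ and using Parseval's identity, we get

$$\omega_k^2\|w_k\|_{(k)}^2\le\sum_{d<n}c_{d,0}^2+\frac1n\sum_{l=0}^{n-1}\omega_l^2\|q_l\|_{(l+1)}^2.$$

By (2.8) the left side equals $h^{-1}\int_J\rho_{k+1}e_{k+1}^2$. The first term on the right equals $\|\Pi e_1\|_{\rm rms}^2$. The second is at most $\mathcal N(g)^2$, because $1-s^2\le1$. ∎

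*Proof of Proposition 2.2:*

**Step 1: The nonlinear term.** Since $\ell<1$ and $L\ge1$, we have $r^2\le n$. Hence (2.3) gives

$$\rho_{i+1}\le\frac{n}{3n-2}\,\rho_i\le\frac12\rho_i.\tag{2.9}$$

Let $e:=z-\bar z$ and $g:=f(t,y,z,u)-f(t,y,\bar z,u)$. Apply H1 to $z$ and to the vector $(\bar z_1,\dots,\bar z_i,z_{i+1},\dots,z_n)$. This gives

$$\sum_{j\le i}g_j^2\le L^2\sum_{j\le i}e_j^2,\qquad i=1,\dots,n.$$

Put $i_0:=n-m+1$ and $\bar\rho_i:=\rho_{\max\{i,i_0\}}$. The $\bar\rho_i$ are nonnegative and nonincreasing in $i$. By H2, summation by parts and (2.9),

$$\sum_i\rho_ig_i^2=\sum_i\bar\rho_ig_i^2\le L^2\sum_i\bar\rho_ie_i^2\le L^2\Big(\sum_{i\ge i_0}\rho_ie_i^2+\sum_{i<i_0}2^{i-i_0}\rho_ie_i^2\Big).$$

The coefficients in the last bracket add up to at most $\bar m$. Integrating, we obtain

$$\mathcal N(g)\le\ell\,\|z-\bar z\|_*.\tag{2.10}$$

**Step 2: Contraction.** By (2.2), the difference $\mathcal F(z)-\mathcal F(\bar z)$ solves the equation of Lemma 2.1 with this $g$, and $\Pi$ annihilates its first component. So (2.5) and (2.10) give the contraction property.

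For $e^\nu:=z^\nu-x$ we have $\Pi e_1^{\nu+1}=\Pi v$. The same two inequalities give

$$\|e^{\nu+1}\|_*^2\le\|v\|_{\rm rms}^2+\ell^2\|e^\nu\|_*^2.$$

Since $\rho_i\le1$, it follows that

$$\|e^\nu\|_*\le\varepsilon_\nu:=\ell^\nu\|e^0\|_J+\|v\|_{\rm rms}/\sqrt{1-\ell^2}.\tag{2.11}$$

**Step 3: The uniform bound.** The weights degenerate at the ends of $J$. We therefore estimate first on the central interval $J_0$, where $|s|\le n^{-1/2}$. We have

$$\omega_{n-1}^{-2}\le\prod_{k=0}^{n-2}(n-k)(n+k+1)=(2n-1)!.$$

By induction, $(2n-1)!!\ge\sqrt n\,(2n-2)!!$, and so $(2n-1)!\,r^{2-2n}\le2\sqrt n\,\gamma^2$. On $J_0$ we also have $(1-s^2)^{n-1}\ge1/3$. Hence, by (2.8) and (2.9), $\rho_i\ge\rho_n\ge(6\sqrt n\,\gamma^2)^{-1}$ there. As $J_0$ has length $h/\sqrt n$, every continuous $e$ satisfies

$$\frac1{|J_0|}\int_{J_0}|e|\le\sqrt6\,n\gamma\,\|e\|_*.\tag{2.12}$$

Note also that $\gamma^2\ge(2n-2)!/n^{n-1}\ge1$.

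Fix $\nu\ge1$, let $\beta:=\ell/2$, and define

$$S(t):=\beta^\nu\|e^0\|_J+\sum_{k=1}^\nu\beta^{\nu-k}|e^k(t)|.$$

Since $\ell^{\nu-k}\varepsilon_k\le\varepsilon_\nu$, (2.11) and (2.12) give

$$\min_JS\le(1+2\sqrt6\,n\gamma)\,\varepsilon_\nu\le6n\gamma\,\varepsilon_\nu.$$

From $|\dot e^k|\le|e^k|+L|e^{k-1}|$ we get $|\dot S|\le(1+L/\beta)S$ almost everywhere. Moreover, $(1+L/\beta)h\le6\sqrt{n/\bar m}$. Gronwall's inequality, applied in both directions from a minimum point of $S$, gives $S\le\Gamma\varepsilon_\nu$ on $J$. As $|e^\nu|\le S$, this proves (2.4). ∎

*Proof of Proposition 2.3:* We say that complex polynomials $W_0,\dots,W_n$ form a *path of cost $K$* if:

- $W_0$ is a nonzero combination of $P_n$ and $P_{n+1}$, and $\deg W_n<n$;
- $W_k=W_0$ for $k\le n-m$;
- $|(W_k-W_{k+1})^{(k+1)}|\le K|W_k^{(k)}|$ on $[-1,1]$ for $0\le k<n$.

Thus $m$ moves $W_k\to W_{k+1}$ are available, and a move that changes nothing costs nothing.

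**Step 1: A path of cost $K$ gives divergence when $Lh>4K$.** For bounded measurable $g:J\to\mathbb C^n$, let $Gg$ be the solution of $\dot e=Ae+g$ with $\Pi e_1=0$. For $f=D(t)x$ and the zero solution, (2.2) says that $\mathcal F=GD$. This is a bounded linear operator on $C^0(J;\mathbb C^n)$.

Put $w_k:=W_k^{(k)}$ and $q_k:=(W_k-W_{k+1})^{(k+1)}$. Then $w_k'=w_{k+1}+q_k$ and $w_n=0$. Define $e$ and $g$ by (2.6), so that $e=Gg$ and $e\ne0$. We have $g=Ve$, where $V$ is the complex diagonal matrix with entries $q_k/(rw_k)$, taken to be zero where $w_k=0$. These entries are bounded by $K/r$, and the first $n-m$ of them vanish. Hence the spectral radius satisfies $\operatorname{spr}(GV)\ge1$.

It remains to pass to real coefficients. By Vesentini's theorem [14], the spectral radius of a holomorphic family of bounded operators is a subharmonic function of the parameter. Apply the maximum principle on the unit disc to $\xi\mapsto\operatorname{spr}(G(V+\xi\overline V))$. It gives a point $\xi=\kappa^2$, with $|\kappa|=1$, at which this radius is at least $1$. Now

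$$V+\kappa^2\overline V=2\kappa\operatorname{Re}(\bar\kappa V).$$

So the real diagonal matrix $D:=(Lr/K)\operatorname{Re}(\bar\kappa V)$ has entries bounded by $L$, and

$$\operatorname{spr}(GD)\ge\frac{Lh}{4K}>1.$$

By the uniform boundedness principle some orbit of $GD$ is unbounded. Its real or its imaginary part is an unbounded real orbit.

**Step 2: Construction of paths.** It suffices to find a path of cost at most $20\sqrt{n/m}$ for every $m$, and one of cost at most $3\sqrt2\,n/m$ for $m\ge2$, since $12\sqrt2<17$.

The identity $(P_{d+1}-P_{d-1})'=(2d+1)P_d$ provides two moves. They are valid for every $k$, every real $a$ and every real $\eta\neq0$:

(a) If $\operatorname{Re}W_k=P_n$, adding $\mathrm ia(P_{n+1}-P_{n-1})$ costs at most $(2n+1)|a|$.

(b) If $\operatorname{Im}W_k=\eta P_{n-1}$, adding $a(P_n-P_{n-2})$ costs at most $(2n-1)|a/\eta|$.

**Case I: $m\le30$.** Let $\sigma:=(2n+1)^{-1/2}$. The polynomials $P_n^{(n-1)}$ and $P_{n+1}^{(n-1)}$ are nonzero multiples of $s$ and of $s^2-\sigma^2$. So we may choose $W_0$ with $W_0^{(n-1)}=(s+\mathrm i\sigma)^2$. Take $W_k=W_0$ for $k<n$ and $W_n=0$. The cost is $2/\sigma\le20\sqrt{n/m}$.

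**Case II: $m\ge2$.** Let $m_1:=\lfloor m/2\rfloor$ and $m_2:=\lceil m/2\rceil$. Start from $P_n+\mathrm icP_{n+1}$, where $c>0$. Reach $P_n+\mathrm icP_{n-1}$ by $m_1$ equal moves (a), and then $P_{n-2}+\mathrm icP_{n-1}$ by $m_2$ equal moves (b). The two costs are $(2n+1)c/m_1$ and $(2n-1)/(cm_2)$. Choose $c$ to make them equal. Since $m_1m_2\ge2m^2/9$, we get

$$K=\sqrt{\frac{4n^2-1}{m_1m_2}}\le3\sqrt2\,\frac nm.$$

If $n\le16m$, this is also at most $20\sqrt{n/m}$.

**Case III: $30<m<n/16$.** Let $c:=\sqrt{m/n}<1/4$. We claim that, for $\eta\ge0$ and $n-m\le k<n$, the polynomial $W:=P_n+\mathrm i(cP_{n+1}-\eta P_{n-1})$ satisfies

$$|P_{n-1}^{(k+1)}|\le13m\,|W^{(k)}|\quad\text{on }[-1,1].\tag{2.13}$$

Write $j:=n-k\le m$, $R:=P_n^{(k)}$, $Q:=P_{n-1}^{(k)}$ and $B:=\operatorname{Im}W^{(k)}$. We use the identities

$$(d-k+1)P_{d+1}^{(k)}=(2d+1)sP_d^{(k)}-(d+k)P_{d-1}^{(k)},\tag{2.14}$$

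$$(1-s^2)Q'=(n+k)sQ-jR,\qquad Q'=sR'-jR.\tag{2.15}$$

Since $\eta\ge0$, (2.14) with $d=n$ gives

$$(n+k)|Q|\le\frac{j+1}{c}|B|+(2n+1)|s||R|.$$

For $|s|\le2c$, the first identity of (2.15) now yields

$$\tfrac34|Q'|\le2(m+1)|B|+\big(9m+\tfrac14\big)|R|\le9.4\,m\,|W^{(k)}|,$$

which implies (2.13) there.

By (2.14), the zeros $s_1,\dots,s_j$ of $R$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal. Its off-diagonal entries have squares

$$\frac{d^2-k^2}{4d^2-1}\le\frac{d-k}{2d}\le\frac{j}{2n},\qquad k<d<n.$$

Hence $s_l^2\le2c^2$. The zeros are symmetric about the origin. For $|s|\ge2c$, the second identity of (2.15) therefore gives

$$\frac{Q'}{R}=\sum_l\frac{s_l}{s-s_l}=\sum_l\frac{s_l^2}{s^2-s_l^2}\in[0,m].$$

This completes the proof of (2.13).

Let $\mu:=\lfloor m/3\rfloor\ge0.3m$ and $\eta^*:=c+\frac3{8c}\le\frac7{16c}$. Starting from $P_n+\mathrm icP_{n+1}$, perform three groups of $\mu$ equal moves:

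1. Go to $P_n+\mathrm i(cP_{n+1}-\eta^*P_{n-1})$. By (2.13), each move costs at most $13m\eta^*/\mu\le19/c$.
2. Go to $P_n-\frac{3\mathrm i}{8c}P_{n-1}$. By (a), each move costs at most $(2n+1)c/\mu\le7/c$.
3. Go to $P_{n-2}-\frac{3\mathrm i}{8c}P_{n-1}$. By (b), each move costs at most $8c(2n-1)/(3\mu)\le18/c$.

The resulting path has cost at most $20\sqrt{n/m}$. ∎

**Example 2.1.** Example 3.1 of [1], with $u=1$, is the system $\dot x_1=x_2$, $\dot x_2=y-x_2^3$ with $|x(0)|<3$. It is treated there on windows decreasing from $5\times10^{-4}$. On $[0,1]$ the variable $x_2$ cannot cross $\pm3$, because $|x_1|\le6$ until it does. Saturating $x_2$ at $\pm3$ in the cubic term gives $L=27$. By Proposition 2.2, the iteration then converges on every fixed window $[0,h]$ with $h<2/27\approx0.074$.

## III. Application to Sampled Outputs

In this section we consider the system

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f_n(t,x,u),\qquad y=x_1,\tag{3.1}$$

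and replace H1 by the following assumption.

**H3.** There is a constant $\Lambda>0$ such that

$$|f_n(t,x,u)-f_n(t,z,u)|\le\sum_{j=1}^n\Lambda^j|x_{n+1-j}-z_{n+1-j}|.$$

Note that H1 implies H3 with $\Lambda=L$. Suppose that $y$ is known only at $n$ distinct instants $\tau_1,\dots,\tau_n\in J$. In (2.1) and in $\Psi$, replace the integrals over $J$ by sums over these instants. The second condition of (2.2) then becomes $\zeta_1(\tau_l)=y(\tau_l)$ for all $l$.

The problem is closely related to the zeros of solutions of the real equation

$$\varphi^{(n)}+p_1(t)\varphi^{(n-1)}+\dots+p_n(t)\varphi=0,\qquad |p_j|\le\Lambda^j,\tag{3.2}$$

with measurable coefficients. This equation is *disconjugate* on $J$ if no nontrivial solution has $n$ zeros there, counted with multiplicity. The classical tests of de la Vallée Poussin [15] and Levin [16] guarantee this only for $\Lambda h$ below a bound that does not grow with $n$. Related criteria are discussed in [17].

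**Proposition 3.1.** *Let $n\ge2$.*

*(i) If H3 holds and $\Lambda h\le\sqrt n/9$, then $\|z^\nu-x\|_J=O(2^{-\nu})$ for the sampled iteration, for every choice of the $n$ instants and every continuous $z^0$.*

*(ii) If $\Lambda h\le\sqrt n/6$, every equation (3.2) is disconjugate on $J$.*

*(iii) If $\Lambda h\ge\sqrt{8n}$, some equation (3.2) has a nontrivial solution with $n$ distinct zeros in $J$. For the corresponding system (3.1), the samples at these instants do not determine the state.*

The proof rests on the concentration of B-splines of high order. Their Gaussian limits were studied by Curry and Schoenberg [18].

**Lemma 3.1.** *Let $\varphi$ be real, with $\varphi^{(n-1)}$ Lipschitz on $J$. Suppose that $\varphi$ vanishes at $\tau_1,\dots,\tau_n\in J$, repeated according to multiplicity, and let $\bar\tau$ be their mean. For $0<\alpha\le\sqrt n/(3h)$ put*

$$[g]:=\operatorname*{ess\,sup}_{t\in J}\ \exp(-\alpha|t-\bar\tau|)\,|g(t)|.$$

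*Then $[\varphi^{(n-j)}]\le\alpha^{-j}[\varphi^{(n)}]$ for $j=1,\dots,n$.*

*Proof of Lemma 3.1:* Translate time so that $\bar\tau=0$. Then $|t|\le h$ on $J$, and $n^{-1}\sum\tau_l^2\le h^2/4$.

First let $j\le n/2$, and put $N:=n-j+1\ge n/2+1\ge\sqrt{2n}$. Choose a uniformly random $N$-element subset $I$ of $\{1,\dots,n\}$. Let $E_1,\dots,E_n$ be standard exponential variables, independent of each other and of $I$. Define

$$X:=\frac{\sum_{l\in I}E_l\tau_l}{\sum_{l\in I}E_l},\qquad Y:=\frac1N\sum_{l\in I}E_l\tau_l.$$

Given $I$, the coefficients of the $\tau_l$ in $X$ are uniformly distributed on the simplex. By the Hermite–Genocchi formula, the conditional mean of $\varphi^{(N-1)}(X)$ is $(N-1)!$ times the divided difference of $\varphi$ at the chosen zeros. This difference vanishes, so

$$\mathbb E\,\varphi^{(n-j)}(X)=0.\tag{3.3}$$

The variable $Y$ equals $X$ times an independent factor of mean one. Put $\epsilon_l:=\pm2\alpha\tau_l/N$, with the same sign for all $l$. Then $|\epsilon_l|<1/2$ and $\sum\epsilon_l=0$. The inequalities of Jensen and Maclaurin give

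$$\mathbb E\exp(\pm2\alpha X)\le\mathbb E\exp(\pm2\alpha Y)=\mathbb E\prod_{l\in I}\frac1{1-\epsilon_l}\le\Big(\frac1n\sum_{l=1}^n\frac1{1-\epsilon_l}\Big)^N.$$

Since $(1-\epsilon_l)^{-1}\le1+\epsilon_l+2\epsilon_l^2$, the right side is at most $\exp(2\alpha^2h^2/N)\le\exp(4/9)<2$. Hence $\mathbb E\exp(2\alpha|X|)\le4$, and so $\mathbb E\exp(\alpha|X|)\le2$. By (3.3),

$$|\varphi^{(n-j)}(t)|=\Big|\mathbb E\int_X^t\varphi^{(n-j+1)}\Big|\le\frac{\exp(\alpha|t|)+\mathbb E\exp(\alpha|X|)-2}{\alpha}\,[\varphi^{(n-j+1)}].$$

Thus $[\varphi^{(n-j)}]\le\alpha^{-1}[\varphi^{(n-j+1)}]$, and the assertion for $j\le n/2$ follows by induction.

Now let $j>n/2$. By Rolle's theorem $\varphi^{(n-j)}$ has $j$ zeros in $J$. The remainder formula for interpolation gives

$$|\varphi^{(n-j)}|\le\frac{h^j}{j!}\exp(\alpha h)\,[\varphi^{(n)}].$$

Since $\alpha h\le\sqrt j/2$ and $j!\ge j^{j/2}$, we have $(\alpha h)^j\exp(\alpha h)/j!\le2^{-j}\exp(j/2)<1$. This gives the assertion. ∎

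*Proof of Proposition 3.1:* (i) Take $\alpha=3\Lambda$. For $\nu\ge1$, the function $\varphi_\nu:=z_1^\nu-x_1$ vanishes at the sampling instants, and $z^\nu-x=(\varphi_\nu,\dots,\varphi_\nu^{(n-1)})$. By H3 and Lemma 3.1,

$$[\varphi_{\nu+1}^{(n)}]\le\sum_{j=1}^n\Lambda^j[\varphi_\nu^{(n-j)}]\le\tfrac12[\varphi_\nu^{(n)}].$$

A second application of the lemma transfers this decay to all components of $z^\nu-x$.

(ii) Take $\alpha=2\Lambda$. A solution with $n$ zeros satisfies $[\varphi^{(n)}]\le(1-2^{-n})[\varphi^{(n)}]$. Hence $\varphi^{(n)}=0$, and then $\varphi=0$.

(iii) Let $\varphi:=\prod_l(t-\tau_l)$, with time translated so that $\bar\tau=0$. Then

$$\varphi^{(n-2)}=\frac{n!}2(t^2-\sigma^2),\qquad \sigma^2=\frac{\sum_l\tau_l^2}{n(n-1)}.$$

If $\lfloor n/2\rfloor$ of the zeros lie at one end of $J$ and the rest at the other, then $\sigma^2\ge h^2(n+1)/(4n^2)$. So we may choose distinct zeros with $\sigma^2>h^2/(4n)$, and thus $\Lambda^2\sigma^2>2$. Considering $\Lambda|t|\ge1$ and $\Lambda|t|<1$ separately, we find

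$$1\le\Lambda|t|+\tfrac12\Lambda^2|t^2-\sigma^2|.$$

This says that $|\varphi^{(n)}|\le\Lambda|\varphi^{(n-1)}|+\Lambda^2|\varphi^{(n-2)}|$. Hence $\varphi$ solves an equation (3.2) with $p_3=\dots=p_n=0$. ∎

## IV. Variable Coefficients and Hybrid Observer

The triangular systems of [1] carry coefficients $a_i$. We now show that a dimension-free window persists when the products of these coefficients vary slowly. Consider

$$\dot x_i=a_{i+1}(t,y,u)\,x_{i+1}+f_i(t,y,x_1,\dots,x_i,u),\qquad y=x_1,\tag{4.1}$$

again with $x_{n+1}=0$. The map of [1] freezes $f$ along $z$ and selects the solution of the resulting linear system whose first component is closest to $y$ in $L_2(J)$. Along the given pair $(u,y)$, put $b_1:=1$, $b_i:=a_2\cdots a_i$ and $B:=\operatorname{diag}(b_i)$.

**Proposition 4.1.** *Assume that the $b_i$ are absolutely continuous and nonvanishing on $J$, with $|\dot b_i|\le L_0|b_i|$. Assume also that $\xi\mapsto Bf(t,y,B^{-1}\xi,u)$ satisfies H1. If $L_0h\le1$ and $Lh<1/3$, then the iterates for (4.1) satisfy $\|z^\nu-x\|_J=O((3Lh)^\nu)$ for every continuous $z^0$.*

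*Proof of Proposition 4.1:* Let $e^\nu:=B(z^\nu-x)$ and $D:=\dot BB^{-1}$. Then $e^{\nu+1}$ minimizes $\|e_1\|_{\rm rms}$ among the solutions of

$$\dot e=(A+D)e+g,\tag{4.2}$$

where $g:=B(f(t,y,z^\nu,u)-f(t,y,x,u))$. By (2.10) with $m=n$, we have $\mathcal N(g)\le\frac12Lh\|e^\nu\|_*$.

Since $\mathcal N(De)\le\frac12\|e\|_*$, Lemma 2.1 shows that every solution of (4.2) satisfies

$$\|e\|_*\le2\|\Pi e_1\|_{\rm rms}+2\mathcal N(g).\tag{4.3}$$

Taking $g=0$ shows that the map $e(t_0)\mapsto\Pi e_1$ of the homogeneous equation is injective. It is therefore bijective, and the Gramian is invertible. So (4.2) has a solution $\tilde e$ with $\Pi\tilde e_1=0$. By minimality and (4.3),

$$\|e_1^{\nu+1}\|_{\rm rms}\le\|\tilde e_1\|_{\rm rms}\le2\mathcal N(g).$$

Using (4.3) again, we get $\|e^{\nu+1}\|_*\le6\mathcal N(g)\le3Lh\|e^\nu\|_*$. Step 3 of the proof of Proposition 2.2 turns this into a uniform bound, with $\ell$ replaced by $3Lh$ and with $|\dot S|\le(1+L_0+L/\beta)S$. ∎

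We return to (1.1). Let $h:=\sqrt{n/\bar m}/L$, so that $\ell=1/2$, and let $T_k:=t_0+kh$. Put $\Theta:=\exp(2\sqrt{n/\bar m})$, and fix an integer $M$ with $2^M\ge2\Gamma\Theta$. The observer is defined as follows.

1. On $[T_k,T_{k+1})$, integrate $\dot{\hat x}=A\hat x+f(t,\hat x,u)$.
2. At time $T_{k+1}$, perform $M$ iterations on $[T_k,T_{k+1}]$ with the measured output $y+v$, starting from the trajectory just computed. Reset $\hat x(T_{k+1}):=z^M(T_{k+1})$.

The hybrid observer of [1] fits the output on initial windows only. The present one fits it on every window, which gives the following robustness property.

**Proposition 4.2.** *Assume H1 and H2, and let $f$ have no argument $y$. If $\|v\|_{\rm rms}\le\delta$ on each window, then*

$$|\hat x(t)-x(t)|\le\Theta\big(2^{-k}|\hat x(t_0)-x(t_0)|+3\Gamma\delta\big),\qquad t\in[T_k,T_{k+1}).$$

*Proof of Proposition 4.2:* Let $d_k:=|\hat x(T_k)-x(T_k)|$. Since $(1+L)h\le2\sqrt{n/\bar m}$, Gronwall's inequality bounds the error on $[T_k,T_{k+1})$ by $\Theta d_k$. Then (2.4) gives

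$$d_{k+1}\le\tfrac12d_k+\tfrac2{\sqrt3}\Gamma\delta.$$

Hence $d_k\le2^{-k}d_0+3\Gamma\delta$. ∎

## V. Conclusion

For chains of integrators with globally Lipschitz triangular perturbations, the longest window on which the iteration of [1] always converges is of order $\sqrt{n/m}/L$. The ill-conditioning of the Gramian affects the noise gain but does not shorten the window. For $m=1$ the order $\sqrt n$ also governs estimation from $n$ arbitrary samples and the disconjugacy of (3.2). We have not determined the best constants. Sampled outputs with $m>1$ remain open, as does the dependence on $n$ for merely measurable coefficients $a_i$.
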